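# OPTIMAL CONDITIONING OF SWITCHING BASES IN SIMPLER BLOCK GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simpler Block GMRES and its adaptive variants build a basis of the block Krylov space by selecting residual directions or Arnoldi directions. The conditioning attainable by such a selection is studied for $m$ steps and $p$ right-hand sides, in exact arithmetic and without breakdown. If whole blocks are selected and $p\ge2$, every choice can have condition number at least $2^{(m-1)/p}$. If single directions are selected with knowledge of the whole run, the optimal worst-case order is $\sqrt m$, uniformly in $p$. For $p=1$ a simple online rule attains this order. For general $p$ an online rule attains $O(\sqrt{m\ln(2mp)})$, and every deterministic online rule has worst case $\Omega(\sqrt m\,(\ln m)^{1/2-2^{-p}})$. All lower bounds hold for orthogonal matrices.

**Key words.** block methods, Simpler GMRES, condition number, lower bounds, Kadison–Singer theorem

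**AMS subject classifications.** 65F10, 65F35

## 1. Introduction

Simpler Block GMRES, introduced by Liu and Zhong [9] as a block form of the method of Walker and Zhou [13], solves

$$AX=B,$$

where $A\in\mathbb R^{n\times n}$ is nonsingular and $B\in\mathbb R^{n\times p}$. Let $R_0=B-AX_0$, and let $K_j$ be the column space of $(R_0,AR_0,\dots,A^{j-1}R_0)$. Throughout, arithmetic is exact, $m\ge2$, and $\dim K_m=mp$. With the choice of basis left open, one cycle reads as follows.

ALGORITHM 1.1 (Simpler Block GMRES with a general basis).

(i) *Choose a basis $Z_0$ of $\operatorname{range}(R_0)$.*

(ii) *For $j=1,\dots,m$:*
- *Orthonormalize $AZ_{j-1}$ against $V_1,\dots,V_{j-1}$ to obtain $V_j$.*
- *Set $R_j=R_{j-1}-V_jV_j^TR_{j-1}$.*
- *If $j<m$, choose $Z_j$ so that $(Z_0,\dots,Z_j)$ is a basis of $K_{j+1}$.*

(iii) *With $P_m=(Z_0,\dots,Z_{m-1})$ and $U_m=(V_1,\dots,V_m)$, solve the triangular system $(U_m^TAP_m)Y=U_m^TR_0$ and set $X_m=X_0+P_mY$.*

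The residuals $R_j$ and the ranges of the $V_j$ do not depend on the choices, but the condition number $\kappa(P_m)$ does. For $Z_0=R_0/\|R_0\|_F$ and $Z_j=V_j$, Theorem 3.4 of [9] gives

$$\kappa(P_m)\le 2p^{1/2}\kappa(R_{m-1})\,\|R_0\|_F/\|R_{m-1}\|_F .$$

This basis really does deteriorate as the method converges [8, 13]. For $p=1$, Jiránek, Rozložník and Gutknecht [5] use normalized residuals instead, and these deteriorate under stagnation. Jiránek and Rozložník [4] combine the two choices, taking the residual when $\|R_j\|\le\nu\|R_{j-1}\|$ and the Arnoldi vector otherwise. With $\nu$ tuned to $m$, their analysis points to linear growth of $\kappa(P_m)$ in $m$. An adaptive block method is given in [15].

We ask how far any such selection can go. Call $P_m$ a *switching basis* if, for $j\ge1$, each column of $Z_j$ lies in $\operatorname{range}(R_j)$ or in $\operatorname{range}(V_j)$. The directions and their scaling are otherwise arbitrary. An *online rule* chooses each $Z_j$, including its scaling, deterministically from $m$, $R_0$ and the restriction of $A$ to $K_j$. This is the information available in step $j$. Our lower bounds concern switching bases only; the basis of ordinary Block GMRES is, of course, orthonormal.

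In Section 2 switching along principal directions is introduced, and a threshold rule with $\kappa(P_m)\le36m$ for every $p$ is obtained. In Section 3 online rules are given with $\kappa(P_m)\le8\sqrt m$ for $p=1$ and $\kappa(P_m)=O(\sqrt{m\ln(2mp)})$ in general. In Section 4 it is proved that a switching basis with $\kappa(P_m)=O(\sqrt m)$ always exists, with a constant independent of $p$. Section 5 contains the lower bounds. The order $\sqrt m$ is optimal, the rule of [4] cannot do better than order $m/\ln m$, and whole-block switching can fail exponentially for fixed $p\ge2$. Moreover, no online rule guarantees $O(\sqrt m)$ once $p\ge2$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $e_i$ for the coordinate vectors of $\mathbb R^p$.

## 2. Switching along principal directions

For $j<m$, the space $K_{j+1}$ is the orthogonal sum of $AK_j$ and $\operatorname{range}(R_j)$. Thus $R_j$ has rank $p$; let $Q_j$ be an orthonormal basis of its range. The range of $Q_{j-1}$ lies in that of $(V_j,Q_j)$. Absorbing polar factors into $V_j$ and $Q_j$, successively in $j$, we may write

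$$Q_{j-1}=V_jC_j+Q_jS_j,\qquad C_j\succeq0,\quad S_j\succ0,\quad C_j^2+S_j^2=I. \tag{2.1}$$

The eigenvalues of $C_j$ and $S_j$ are cosines and sines of principal angles. For their role in Block GMRES, see [6, 12].

Put $N=(m-1)p$. For $(j-1)p<k\le jp$, let $a_k$ run through an orthonormal eigenbasis of $C_j$, with eigenvalues $c_k$ in increasing order. Define

$$s_k=(1-c_k^2)^{1/2},\qquad v_k=V_ja_k,\qquad q_k=Q_ja_k .$$

The vectors $w_k=c_kq_k-s_kv_k$ of step $j$ are orthonormal and lie in $K_{j+1}\cap K_j^\perp$. Hence $(w_k)$ and $(v_k)$ are both orthonormal systems. Since $c_kq_k=w_k+s_kv_k$,

$$\Big\|\sum_k c_k^2q_kq_k^T\Big\|\le4. \tag{2.2}$$

For $J\subseteq\{1,\dots,N\}$, let $P_m(J)$ consist of $Q_0$, the $q_k$ with $k\in J$, and the $v_k$ with $k\notin J$, in their natural order. The indices in $J$ are called *selected*. If $P_m(J)$ has full rank, it is a switching basis with orthonormal blocks.

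For $x\in K_m$, put

$$\eta_k=v_k^Tx,\quad z_k=q_k^Tx,\quad \hat z_k=s_kz_k+c_k\eta_k,\quad d_k=z_k-\hat z_k,$$

and let $\xi_0=Q_0^Tx$ and $\xi_k=\xi_{k-1}+d_ka_k$. By (2.1), we have $\xi_{jp}=Q_j^Tx$, $a_k^T\xi_{k-1}=\hat z_k$ and $a_k^T\xi_k=z_k$. Therefore, for every $i$,

$$\|\xi_i\|^2+\sum_{k\le i,\,k\in J}\hat z_k^2=\|\xi_0\|^2+\sum_{k\le i,\,k\in J}z_k^2+\sum_{k\le i,\,k\notin J}(z_k^2-\hat z_k^2). \tag{2.3}$$

Finally, define

$$\mathcal E=\|P_m(J)^Tx\|^2=\|\xi_0\|^2+\sum_{k\in J}z_k^2+\sum_{k\notin J}\eta_k^2,\qquad \mathcal D=\sum_{k\notin J}c_k^2\hat z_k^2 .$$

Direct substitution gives $d_k=((1-s_k)\hat z_k-c_k\eta_k)/s_k$ and $z_k^2-\hat z_k^2=(c_k\hat z_k-\eta_k)^2/s_k^2-\eta_k^2$. So, if $c_k^2\le1/3$,

$$d_k^2\le3c_k^2(c_k^2\hat z_k^2+\eta_k^2),\qquad z_k^2-\hat z_k^2\le3c_k^2\hat z_k^2+2\eta_k^2. \tag{2.4}$$

LEMMA 2.1. *Let $0<\tau\le1$. Suppose that $c_k^2\ge\tau$ for $k\in J$, that $c_k^2\le1/3$ for $k\notin J$, and that $\mathcal D\le\gamma\mathcal E$ for all $x\in K_m$. Then $P_m(J)$ has full rank and*

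$$\kappa(P_m(J))^2\le\frac{6(1+\gamma)}{\tau}\Big(2+\Big\|\sum_{k\in J}q_kq_k^T\Big\|\Big).$$

*Proof.* By (2.4), the two sides of (2.3) are at most $2\mathcal E+3\mathcal D$. For $k\in J$ we have $\eta_k^2\le2(\hat z_k^2+z_k^2)/\tau$. Hence

$$\|x\|^2=\|\xi_N\|^2+\sum_k\eta_k^2\le\frac2\tau\Big(\|\xi_N\|^2+\sum_{k\in J}\hat z_k^2+\mathcal E\Big)\le\frac{6(1+\gamma)}\tau\,\mathcal E .$$

This bounds the smallest singular value. For the largest, note that $P_m(J)P_m(J)^T$ is $\sum_{k\in J}q_kq_k^T$ plus two orthogonal projectors. □

THEOREM 2.2. *The online choice $J=\{k:c_k^2\ge1/(5m)\}$ gives $\kappa(P_m(J))\le36m$.*

*Proof.* By (2.3) and (2.4),

$$\mathcal D\le\frac1{5m}\sum_{j=1}^{m-1}\|\xi_{(j-1)p}\|^2\le\frac{2\mathcal E+3\mathcal D}5,$$

so $\mathcal D\le\mathcal E$. Lemma 2.1 and (2.2) give $\kappa^2\le60m(2+20m)\le(36m)^2$. □

## 3. Two online rules

A threshold rule may select many nearly parallel residuals. For one right-hand side this is avoided by comparing with the last *selected* residual.

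THEOREM 3.1. *Let $p=1$ and $\rho_j=\|R_j\|$. In step $j$, let $i$ be the last selected index, or $0$ if there is none. Select $j$ if*

$$\rho_j\le\rho_i/2\qquad\text{and}\qquad\rho_{j-1}^2-\rho_j^2\ge\rho_i^2/(4m). \tag{3.1}$$

*Then $\kappa(P_m(J))\le8\sqrt m$.*

*Proof.* In this proof only, set $q_0=Q_0$, $\rho_m=0$, $v_m=q_{m-1}$ and $q_m=0$. Put $\alpha_j=(\rho_{j-1}^2-\rho_j^2)^{1/2}$.

Let $i=\max(J\cup\{0\})$, and let $l>i$ be the first index with $\rho_l\le\rho_i/2$. Then $\sum_{j\ge l}\alpha_j^2=\rho_{l-1}^2>\rho_i^2/4$, so some $j\ge l$ satisfies (3.1). By the choice of $i$, this index is $m$.

Thus (3.1) holds for any two consecutive elements $i<j$ of $J\cup\{0,m\}$. We have

$$\alpha_jv_j=\rho_iq_i-\rho_jq_j-\sum_{i<l<j}\alpha_lv_l,$$

and the squares of the coefficients on the right sum to at most $2\rho_i^2$. By the Cauchy–Schwarz inequality,

$$\eta_j^2\le8m\Big(z_i^2+z_j^2+\sum_{i<l<j}\eta_l^2\Big).$$

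Summing gives $\|x\|^2=\sum_{j=1}^m\eta_j^2\le16m\mathcal E$.

The Gram matrix of the $q_i$ with $i\in J\cup\{0\}$ has entries at most $2^{-t}$ in modulus at distance $t$ from the diagonal. Its norm is therefore at most $3$, and $\|P_m(J)\|^2\le4$. □

For $p>1$ the directions $a_k$ change from step to step. We select $k$ with probability proportional to $c_k^2$ and then remove the randomness. Online sampling of this kind is familiar from spectral approximation [1], and the derandomization uses matrix pessimistic estimators [14]. A second estimator, built on a Riccati recursion, controls the smallest singular value. We use the Golden–Thompson inequality $\operatorname{tr}e^{F+G}\le\operatorname{tr}(e^Fe^G)$ for symmetric $F,G$.

THEOREM 3.2. *There is an online rule with $\kappa(P_m(J))\le420\sqrt{m\ln(2mp)}$ for all $p$.*

*Proof.* Put $\tau=1/(30m)$ and $\beta=2\ln(2mp)$. Indices with $c_k^2<\tau$ are called *small* and are never selected. We maintain a $p\times p$ matrix $X$, initially $I$, such that $0\prec X\preceq2I$ and, after index $k$ and for all $x$,

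$$\xi_k^TX^{-1}\xi_k+\sum_{l\le k,\,l\notin J}c_l^2\hat z_l^2\le\|\xi_0\|^2+\sum_{l\le k,\,l\in J}z_l^2+\sum_{l\le k,\,l\notin J}\eta_l^2. \tag{3.2}$$

We first describe updates that preserve (3.2). If $X'=FXF^T+GG^T\succ0$, then

$$(F\xi+Gb)^TX'^{-1}(F\xi+Gb)\le\xi^TX^{-1}\xi+\|b\|^2, \tag{3.3}$$

because $M^T(MM^T)^{-1}M$ is an orthogonal projector for $M=(FX^{1/2},G)$.

If $k$ is selected, write $\xi_k=\Pi\xi_{k-1}+z_ka_k$ with $\Pi=I-a_ka_k^T$. By (3.3), we may take

$$X'=\Pi X\Pi+a_ka_k^T. \tag{3.4}$$

Next consider a group of consecutive unselected indices within one step, all with $c_k^2\le1/12$. Let $\Theta=\sum c_k^2a_ka_k^T$, summed over the group. Since $X^{1/2}\Theta X^{1/2}\preceq I/6$, we have $0\prec(X^{-1}-2\Theta)^{-1}\preceq X+3X\Theta X$. Passing from $X^{-1}$ to $X^{-1}-2\Theta$ lowers the first term of (3.2) by $2\sum c_k^2\hat z_k^2$. Now apply (3.3) with $F=I$ and with the columns $\sqrt3c_ka_k$ in $G$. By (2.4), the increment $\sum d_ka_k$ costs at most $\sum(c_k^2\hat z_k^2+\eta_k^2)$. Thus we may take any

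$$X'\succeq X+3(X\Theta X+\Theta). \tag{3.5}$$

Each step begins with its small indices, treated as one group with $X'=X+I/(2m)$. This satisfies (3.5), since $15\tau=1/(2m)$.

The other indices are treated one at a time. For them let $\pi_k=\min\{1,30\beta c_k^2\}$, and let $\chi_k$ be $1$ if $k$ is selected and $0$ otherwise. We allow $\chi_k=0$ only if $\pi_k<1$. In that case $c_k^2<1/12$, and we use (3.5) with equality. After $j$ updates for small groups, define

$$W=\exp\Big(\beta X-\beta\big(1+\tfrac j{2m}\big)I\Big),\qquad \Phi=\operatorname{tr}\exp\Big(\sum_l(\chi_l-2\pi_l)q_lq_l^T\Big).$$

The sum is over the indices treated so far that are not small, and the trace is taken on $K_m$. Both quantities can be computed online. Neither changes in an update for a small group.

Suppose that $k$ is selected. By Jensen's inequality, applied in an eigenbasis of the compression of $X$ to $a_k^\perp$, the update (3.4) changes $\operatorname{tr}W$ by at most $1-a_k^TWa_k$.

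Suppose that $k$ is not selected. Then $\Delta=X'-X\succeq0$ satisfies $\beta\|\Delta\|\le15\beta c_k^2\le1/2$, so $e^{\beta\Delta}\preceq I+2\beta\Delta$. Also $XWX\preceq4W$. By Golden–Thompson, $\operatorname{tr}W$ grows by at most $2\beta\operatorname{tr}(W\Delta)\le\pi_ka_k^TWa_k$.

If $k$ were selected with probability $\pi_k$, the mean increase of $\operatorname{tr}W$ would thus be at most $1$. The mean increase of $\Phi$ would be nonpositive, by Golden–Thompson and $(1+(e-1)\pi_k)e^{-2\pi_k}\le1$. Hence some allowed choice increases $\Phi+\operatorname{tr}W$ by at most $1$, and the rule makes that choice.

It follows that $\Phi+\operatorname{tr}W\le mp+p+N=2mp$ at all times. This yields $X\preceq(3/2+\ln(2mp)/\beta)I=2I$, which closes the induction.

At the end, (3.2) gives $\mathcal D\le\mathcal E$. The bound on $\Phi$ and (2.2) give

$$\Big\|\sum_{k\in J}q_kq_k^T\Big\|\le\ln(2mp)+240\beta=481\ln(2mp).$$

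By Lemma 2.1, $\kappa^2\le360m\cdot483\ln(2mp)$. □

## 4. A bound independent of the block size

The logarithm disappears if $J$ may depend on the whole run. We use the Kadison–Singer theorem of Marcus, Spielman and Srivastava [10] in the form given by Kyng, Luh and Song [7, Corollary 1.6]. It implies that for finitely many vectors $u_k$ there are signs $\varepsilon_k=\pm1$ with

$$\Big\|\sum\varepsilon_ku_ku_k^T\Big\|\le4\max_k\|u_k\|\,\Big\|\sum u_ku_k^T\Big\|^{1/2}. \tag{4.1}$$

Repeated halving by this theorem is a known way to sample frames; see [11]. The next lemma also keeps a nonsymmetric matrix bounded during the halving. Put $\delta_0=2^{-30}$. For a matrix $h$ and weights $\omega_k\ge0$, let $h[\omega]$ have the entries $\sqrt{\omega_k}\,h_{kl}\sqrt{\omega_l}$.

LEMMA 4.1. *Let $\pi_1,\dots,\pi_N\in\{1,\frac12,\frac14,\dots\}$ and $\mathcal T\subseteq\{1,\dots,N\}$. Let $(f_k)$, $(g_k)$, $(b_k)$ be families of vectors of norm at most $1$ such that $\|\sum\pi_kf_kf_k^T\|\le4$, and likewise for $g$ and $b$. Suppose that $|h_{kl}|\le|f_k^Tg_l|$ and $\|h[\pi]\|\le2$. Then there are weights $\omega_k$ such that*

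(i) *$\omega_k=\pi_k$ if $k\in\mathcal T$ or $\pi_k=1$, and $\omega_k\in\{0\}\cup[\delta_0,1]$ if $k\notin\mathcal T$;*

(ii) *$\|\sum(\omega_k-\pi_k)f_kf_k^T\|\le1/4$, likewise for $g$ and $b$, and $\|h[\omega]\|\le3$.*

*Proof.* Start with $\omega=\pi$. Run through the powers of two $\delta$ with $\min\pi_k\le\delta<\delta_0$ in increasing order. At level $\delta$, the weights in $\mathcal I=\{k\notin\mathcal T:\omega_k=\delta\}$ are replaced by $(1+\varepsilon_k)\delta$. Any choice of signs leads to (i).

Suppose that (ii) holds before level $\delta$, so that the three weighted sums have norm at most $5$. Let $h[\omega]=X\Sigma Y^T$ be a singular value decomposition, and put $t=\delta^{1/3}$ and $\Sigma_+=\max(\Sigma-tI,0)$. Let $x_k^T$ and $y_k^T$ be the rows of $X\Sigma_+^{1/2}$ and $Y\Sigma_+^{1/2}$.

For $k\in\mathcal I$, row $k$ of $h[\omega]$ has squared norm at most $\delta\sum_l\omega_l(f_k^Tg_l)^2\le5\delta$. The same bound holds for column $k$. Since $\max(\sigma-t,0)\le\sigma^2/(4t)$, both $\|x_k\|^2$ and $\|y_k\|^2$ are at most $5t^2/4$.

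Stack $\sqrt\delta f_k$, $\sqrt\delta g_k$, $\sqrt\delta b_k$, $x_k$ and $y_k$ into one vector $u_k$. Then $\|u_k\|^2\le6t^2$ and $\|\sum_{\mathcal I}u_ku_k^T\|\le3\cdot5+2\cdot3=21$. By (4.1), there are signs for which every diagonal block of $\sum_{\mathcal I}\varepsilon_ku_ku_k^T$ has norm at most $45t$. Each of the three weighted sums therefore changes by at most $45t$.

The new matrix $h[\omega]$ is $DX\Sigma Y^TD$, where $D$ is diagonal with entries $\sqrt{1+\varepsilon_k}$ on $\mathcal I$ and $1$ elsewhere. We have

$$\|DX\Sigma_+^{1/2}\|^2=\Big\|\Sigma_++\sum_{\mathcal I}\varepsilon_kx_kx_k^T\Big\|\le\|\Sigma\|+45t,$$

and the same holds for $Y$. Since $\|\Sigma-\Sigma_+\|\le t$ and $\|D\|^2\le2$, the norm of $h[\omega]$ grows by at most $47t$. The changes over all levels total at most $47\sum_{\delta<\delta_0}\delta^{1/3}<1/4$, so (ii) persists. □

THEOREM 4.2. *There is an absolute constant $C$ such that, whenever $\dim K_m=mp$, some $J$ satisfies $\kappa(P_m(J))\le C\sqrt m$.*

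*Proof.* Put $\mu=5+24\delta_0^{-1/2}$, $L=6\mu^2$ and $\mathcal T=\{k:Lc_k^2<1/m\}$. Let $\pi_k$ be $\min\{1,\max\{Lc_k^2,1/m\}\}$ rounded up to a power of two.

We first build an auxiliary process with the same directions $a_k$, but with cosines $\tilde c_k=\sqrt{\pi_k}$ and sines $\tilde s_k=\sqrt{1-\pi_k}$. Write $I_{p+N}=(G_0,\tilde w_1,\dots,\tilde w_N)$, where $G_0$ has $p$ columns, and define

$$T_k=I-(1-\tilde s_k)a_ka_k^T,\qquad G_k=G_{k-1}T_k+\tilde c_k\tilde w_ka_k^T,$$

$$f_k=G_{k-1}a_k,\qquad g_k=G_ka_k,\qquad \tilde v_k=\tilde c_kf_k-\tilde s_k\tilde w_k .$$

Each update maps the pair $(f_k,\tilde w_k)$ orthogonally to $(g_k,\tilde v_k)$. Hence $(\tilde v_1,\dots,\tilde v_k,G_k)$ is an orthonormal basis of the span of the first $p+k$ coordinate vectors.

Let $h_{kl}=f_k^Tg_l=a_k^TT_{k-1}\cdots T_{l+1}a_l$ for $l<k$, and $h_{kl}=0$ otherwise. For all $k,l$,

$$\tilde c_kf_k=\tilde v_k+\tilde s_k\tilde w_k,\quad \tilde c_kg_k=\tilde w_k+\tilde s_k\tilde v_k,\quad f_k^T\tilde w_l=\tilde c_lh_{kl},\quad \tilde v_k^Tg_l=\tilde c_kh_{kl}. \tag{4.2}$$

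The first two identities bound $\|\sum\pi_kf_kf_k^T\|$ and $\|\sum\pi_kg_kg_k^T\|$ by $4$. The last one then gives $\|h[\pi]\|\le2$.

Let $b_k=q_k/\sqrt{2L}$ for $k\notin\mathcal T$, and $b_k=0$ otherwise. Since $\pi_k\le2Lc_k^2$ outside $\mathcal T$, (2.2) shows that Lemma 4.1 applies. With its weights, choose

$$J=\{k\notin\mathcal T:\omega_k>0\}.$$

Then

$$\Big\|\sum_{k\in J}q_kq_k^T\Big\|\le\frac{10L}{\delta_0},\qquad c_k^2\ge\frac1{Lm}\ \ (k\in J),\qquad Lc_k^2\le\pi_k\le1\ \ (k\notin J). \tag{4.3}$$

It remains to bound $\mathcal D$. Write $\|z\|_\pi^2=\sum\pi_kz_k^2$, and similarly for $\omega$. Let $d_J=(d_k)_{k\in J}$, and put

$$U=\|\hat z\|_\pi,\qquad M^2=\|\xi_0\|^2+\sum_{k\notin J}d_k^2/\pi_k .$$

The recursion for $\xi_k$ can be written as $\xi_k=T_k\xi_{k-1}+(d_k+(1-\tilde s_k)\hat z_k)a_k$. Solving it and using (4.2), we get $\hat z=\phi+\psi$, where

$$\phi_k=f_k^Ty,\qquad\psi_k=\sum_{l\in J}h_{kl}d_l,\qquad y=G_0\xi_0+\sum_{l\notin J}\frac{d_l}{\tilde c_l}\tilde w_l+\sum_l\frac{1-\tilde s_l}{\tilde c_l}\hat z_l\tilde w_l .$$

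Since $1-\tilde s_l\le\tilde c_l^2$, we have $\|y\|\le M+U$. Lemma 4.1 and the last identity in (4.2) give

$$\|\phi\|_\pi\le\|\phi\|_\omega+\tfrac12\|y\|,\qquad\|\psi\|_\omega\le3\delta_0^{-1/2}\|d_J\|,\qquad\|\psi\|_\pi\le\Big\|\sum_{l\in J}d_lg_l\Big\|\le3\delta_0^{-1/2}\|d_J\| .$$

The triangle inequality now yields $U\le\|\hat z\|_\omega+\frac12(M+U)+6\delta_0^{-1/2}\|d_J\|$, that is,

$$U\le2\|\hat z\|_\omega+M+12\delta_0^{-1/2}\|d_J\|. \tag{4.4}$$

Because $z_k^2-\hat z_k^2=2\hat z_kd_k+d_k^2$, both sides of (2.3) are at most

$$H^2=\sum_{k\in J}z_k^2+M^2+2UM .$$

In particular, $\|d_J\|\le2H$. Since $\omega_k\le2/m$ on $\mathcal T$, we also have

$$\|\hat z\|_\omega^2\le\sum_{k\in J}\hat z_k^2+\frac2m\sum_{j=1}^{m-1}\|\xi_{(j-1)p}\|^2\le3H^2 .$$

Thus (4.4) gives $U\le\mu H$. Using $2\mu^2UM\le U^2/2+2\mu^4M^2$, we obtain

$$U^2\le6\mu^4\Big(\sum_{k\in J}z_k^2+M^2\Big).$$

By (2.4) and (4.3), the expression in parentheses is at most $\mathcal E+3U^2/L^2$. Since $18\mu^4/L^2=1/2$, it follows that $U^2\le12\mu^4\mathcal E$. Therefore $\mathcal D\le U^2/L\le2\mu^2\mathcal E$. Lemma 2.1 and (4.3) complete the proof. □

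REMARK 4.3. Theorems 3.2 and 4.2 serve to identify orders of growth. The first rule is expensive, and the constant in the second theorem is very large. The rules of Theorems 2.2 and 3.1 use only the cosines or the residual norms.

## 5. Lower bounds and examples

The examples are orthogonal block Hessenberg matrices assembled from rotations, as in the isometric Arnoldi process [2]. Matrices with prescribed residual histories are constructed in [3] and, for blocks, in [6]. Here we need to prescribe the history one step at a time.

In this section $a_j,c_j,s_j$ are indexed by steps. A *move* consists of a unit vector $a_j\in\mathbb R^p$ and a number $s_j\in(0,1)$. Put

$$c_j=(1-s_j^2)^{1/2},\qquad C_j=c_ja_ja_j^T,\qquad S_j=I-(1-s_j)a_ja_j^T .$$

Let $E_0,\dots,E_{m-1}$ be the block columns of $I_{mp}$. Given $m-1$ moves, define $R_0=Q_0=E_0$ and

$$V_j=Q_{j-1}C_j-E_jS_j,\qquad Q_j=Q_{j-1}S_j+E_jC_j,\qquad A=(V_1,\dots,V_{m-1},Q_{m-1}).$$

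By induction, $(V_1,\dots,V_j,Q_j)$ is an orthonormal basis of $\operatorname{range}(E_0,\dots,E_j)$. So $A$ is orthogonal and block Hessenberg, with nonsingular subdiagonal blocks $-S_j$. It follows that $K_{j+1}=\operatorname{range}(E_0,\dots,E_j)$, that $AK_j=\operatorname{range}(V_1,\dots,V_j)$, that (2.1) holds, and that

$$R_j=Q_jS_j\cdots S_1 .$$

The restriction of $A$ to $K_j$ depends only on the first $j$ moves. Against an online rule, we may therefore choose move $j+1$ after seeing $Z_j$.

In any switching basis, $E_j^TZ_j$ must be nonsingular. Since $E_j^TQ_j=C_j$ has rank one and $E_j^TV_j=-S_j$, there are two possibilities, up to the order of the columns.

- In an *Arnoldi step*, $Z_j=V_jF$.
- In a *residual step*, $Z_j=(Q_je,V_jF)$ for a vector $e$, with $a_j\notin\operatorname{range}(F)$. There is then a vector $b$ with $F^Tb=0$ and $a_j^Tb=1$.

EXAMPLE 5.1. Let $p\ge2$ and $s_j=1/2$, and let $a_j$ run cyclically through $e_1,\dots,e_p$. The columns of $R_j$ are orthogonal, and each step halves a longest one. Hence $\kappa(R_j)\le2$ and $\|R_j\|_F^2\le(1-\frac3{4p})\|R_{j-1}\|_F^2$.

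Despite this steady decrease, a whole residual block never extends the basis. A method that switches whole blocks can take only Arnoldi steps. The unit vector $x=Q_{m-1}e_1$ is then orthogonal to $Z_1,\dots,Z_{m-1}$, and $\|Q_0^Tx\|\le2^{-(m-1)/p}$. For any scaling of the blocks,

$$\kappa(P_m)\ge2^{(m-1)/p}.$$

EXAMPLE 5.2. Let $p=1$ and $s_j=s=m^{-1/(m-1)}$. For any threshold $\nu$, the rule of [4] selects either no residual or all of them. In the first case, the argument above gives $\kappa(P_m)\ge m$.

In the second case, $P_m^TP_m=(s^{|i-j|})$. Its smallest eigenvalue is at most $1-s\le\ln m/(m-1)$. Its largest is at least the smallest row sum, which is $(1-s^m)/(1-s)\ge1/(2(1-s))$. So for every $\nu$,

$$\kappa(P_m)\ge\frac{m-1}{\sqrt2\,\ln m}.$$

The improvement in Theorem 3.1 thus requires a different rule.

To treat all switching bases, put $\lambda_j=\|(Z_0,\dots,Z_j)\|^2$ and

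$$Y_j(\zeta)=\min\{\|(Z_0,\dots,Z_j)^Tx\|^2:\ x\in K_{j+1},\ Q_j^Tx=\zeta\}.$$

This is a quadratic form $\zeta^TY_j\zeta$ with $0\prec Y_j\preceq\lambda_jI$. For $x_0\in AK_{j-1}$, the projection of $x_0+V_j\eta+Q_j\zeta$ onto $K_j$ is $x_0+Q_{j-1}(S_j\zeta+C_j\eta)$. Therefore

$$Y_j(\zeta)=\min_\eta\big\{Y_{j-1}(S_j\zeta+C_j\eta)+\|Z_j^T(V_j\eta+Q_j\zeta)\|^2\big\}. \tag{5.1}$$

LEMMA 5.3. *Suppose that $j$ moves have been made. Let $f\in\mathbb R^p$ be a unit vector and $M=m-j$. Choose the remaining moves as $a_{j+i}=f$ and $c_{j+i}^2=1/(M-i+1)$ for $1\le i<M$. Then every switching basis satisfies*

$$\kappa(P_m)^2\ge M\lambda_j/Y_j(f).$$

*Proof.* Let $x_0+Q_jf$, with $x_0\in AK_j$, attain $Y_j(f)$. If all remaining steps are Arnoldi steps, put $x=x_0+\sqrt M\,Q_{m-1}f$. Otherwise let $j+i$ be the first residual step, with its vector $b$, and put $x=x_0+\sqrt M\,V_{j+i}b$.

In both cases $\|x\|^2\ge M$, and $x$ is orthogonal to all $Z_l$ with $l>j$. Since $s_{j+1}^2\cdots s_{j+i}^2=(M-i)/M$, (2.1) gives $Q_j^Tx=f$. Hence $\|P_m^Tx\|^2=Y_j(f)$, while $\|P_m\|^2\ge\lambda_j$. □

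THEOREM 5.4. *For all $m\ge2$ and $p\ge1$, there are an orthogonal $A$ of order $mp$ and an orthonormal $R_0$, with $\dim K_m=mp$, for which every switching basis has $\kappa(P_m)\ge\sqrt m$.*

*Proof.* Apply Lemma 5.3 with $j=0$ and $f=e_1$. □

Together with Theorem 4.2, this determines the optimal order. Against an online rule more can be forced, by making $Y_j(f)/\lambda_j$ small before Lemma 5.3 is applied. Arnoldi steps decrease $Y_j$ in a direction of our choice, and the next lemma limits the use of residual steps.

LEMMA 5.5. *Let $u\in\mathbb R^p$ be a unit vector. Put $g_j=(u^TY_{j-1}a_j)^2/Y_{j-1}(a_j)$ in a residual step and $g_j=0$ in an Arnoldi step. Then, for $0\le i<l<m$,*

$$\sum_{i<j\le l}g_j\le\lambda_l\Big(1+\sum_{i<j\le l}(1-s_j)(a_j^Tu)^2\Big).$$

*Proof.* Let $\eta_j=c_j^{-1}(1-s_j)(a_j^Tu)a_j$. Then $S_ju+C_j\eta_j=u$ and $\|\eta_j\|^2\le(1-s_j)(a_j^Tu)^2$. The vector $x=Q_lu+\sum_{i<j\le l}V_j\eta_j$ thus satisfies $Q_j^Tx=u$ for $i\le j\le l$. We claim that

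$$Y_j(u)\le Y_{j-1}(u)-g_j+\|Z_j^Tx\|^2 .$$

In an Arnoldi step, take $\eta=\eta_j$ in (5.1). In a residual step, taking $\eta$ parallel to $b$ gives $Y_j(u)\le\min_tY_{j-1}(u+ta_j)+(e^Tu)^2$. The minimum equals $Y_{j-1}(u)-g_j$, and $(e^Tu)^2\le\|Z_j^Tx\|^2$. This proves the claim. Summing it yields

$$\sum_{i<j\le l}g_j\le Y_i(u)+\sum_{i<j\le l}\|Z_j^Tx\|^2\le\|(Z_0,\dots,Z_l)^Tx\|^2\le\lambda_l\|x\|^2 .\qquad\square$$

LEMMA 5.6. *Let $d\le p$ and $1\le\ell_1\le\dots\le\ell_{d-1}$. Define $\Gamma_1=1$ and $\Gamma_{i+1}=(\Gamma_i\ell_i)^{1/2}$. Fix an online rule and $\Lambda>0$. From any position with enough steps remaining, fewer than $2^{62(\ell_1+\dots+\ell_{d-1})}$ moves with directions in $\operatorname{span}(e_1,\dots,e_d)$ suffice to reach a step $j$ at which either $\lambda_j>\Lambda$, or $Y_j(f)\le\Lambda/\Gamma_d$ for some unit vector $f$ in that span.*

*Proof.* By scaling, assume that $\Lambda=1$. For $d=1$ no move is needed. Suppose that $T_d$ moves suffice for $d$. To pass to $d+1$, put

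$$u=e_{d+1},\qquad y=1/\Gamma_{d+1},\qquad\alpha=y^2/12,\qquad r=\lceil48\ell_d\rceil .$$

We stop as soon as the goal for $d+1$ is met. Before every move, the current form $Y$ therefore satisfies $y<Y(\zeta)\le1$ for all unit vectors $\zeta\in\operatorname{span}(e_1,\dots,e_{d+1})$.

We play in rounds. A round begins with at most $T_d$ moves orthogonal to $u$, which produce a unit vector $f\in\operatorname{span}(e_1,\dots,e_d)$ with $Y(f)\le1/\Gamma_d$. Then, for $t=1,2,\dots$, we make the move

$$a=\gamma f+\sigma u,\qquad\sigma^2=2^{t-1-r},\qquad\gamma=(1-\sigma^2)^{1/2},\qquad1-s=\theta=\alpha/Y(f).$$

Here $Y$ is the current form, and the sign of $\sigma$ is chosen so that $\sigma u^TYf\ge0$. Note that $\alpha\le\theta\le y/12$. The round ends when one of these moves is answered by a residual step.

Suppose that move $t\le r$ is answered by an Arnoldi step. We have $\gamma^2\ge1/2$ and $Sf=(1-\theta\gamma^2)f-\theta\gamma\sigma u$. By (5.1) with $\eta=0$, the new value of $Y(f)$ is at most

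$$Y(Sf)\le(1-\theta/2)Y(f)+\theta^2\le Y(f)-\alpha/4 .$$

Since $r\alpha/4\ge1/\Gamma_d$ and $Y$ stays positive definite, the round ends at some $t\le r$. Moreover, $\theta$ increases during the round.

At the final move of the round, $|u^TYa|\ge|\sigma|Y(u)$ and $Y(a)\le2Y(f)+2Y(u)$. As $Y(u)$ and $Y(f)$ exceed $y$, the term $g$ of Lemma 5.5 satisfies

$$g\ge\frac{\sigma^2Y(u)^2}{2Y(f)+2Y(u)}\ge\frac{\sigma^2y^2}{4Y(f)}=3\theta\sigma^2 .$$

On the other hand, $\sigma^2$ doubles at each move. With the final values of $\theta$ and $\sigma$, the sum of $(1-s_j)(a_j^Tu)^2$ over the whole round is therefore at most $2\theta\sigma^2$.

Each completed round thus adds at least $\theta\sigma^2\ge\alpha2^{-r}$ to $\sum g_j-\sum(1-s_j)(a_j^Tu)^2$. By Lemma 5.5, this difference is at most $1$ as long as $\lambda_j\le1$. Hence at most $2^r/\alpha+1$ rounds are begun. Using $\Gamma_{d+1}\le\ell_d$ and $r\le49\ell_d$, we get

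$$\frac{T_{d+1}+1}{T_d+1}\le(2^r/\alpha+1)(r+1)\le650\,\ell_d^3\,2^{49\ell_d}\le2^{62\ell_d}.\qquad\square$$

THEOREM 5.7. *There is an absolute constant $c>0$ with the following property. For all $m\ge2$ and $p\ge1$, and every online rule that produces switching bases, there are an orthogonal $A$ of order $mp$ and an orthonormal $R_0$, with $\dim K_m=mp$, such that*

$$\kappa(P_m)\ge c\,\sqrt m\,(\ln m)^{1/2-2^{-p}} .$$

*Proof.* By Theorem 5.4, we may assume that $\ell=(\log_2m)/124\ge1$. Put $d=\min\{p,\lfloor\log_2\ell\rfloor+1\}$ and $\ell_i=2^{i-d}\ell$. Lemma 5.6 then uses fewer than $2^{62\ell}=\sqrt m$ moves, and

$$\Gamma_d=\prod_{i=1}^{d-1}(2^{-i}\ell)^{2^{-i}}\ge\tfrac14\,\ell^{\,1-2^{1-d}}\ge\tfrac1{12}\,\ell^{\,1-2^{1-p}}.$$

For $d<p$, the last inequality follows from $\ell^{2^{1-d}}\le\ell^{2/\ell}<3$.

Apply Lemma 5.6 with $\Lambda$ equal to twice the current value of $\lambda_j$. Repeat this whenever the outcome is $\lambda_j>\Lambda$, up to $\lceil2\log_2m\rceil$ applications in all. This takes at most $m/2$ moves.

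If every application has that outcome, then $\lambda_j\ge m^2\lambda_0$. Since $\sigma_{\min}(P_m)^2\le\lambda_0$, any completion of the moves gives $\kappa(P_m)\ge m$.

Otherwise we reach a step $j\le m/2$ and a unit vector $f$ with $Y_j(f)\le2\lambda_j/\Gamma_d$. Lemma 5.3 then gives $\kappa(P_m)^2\ge m\Gamma_d/4$. □

## 6. Conclusion

In exact arithmetic and without breakdown, the best switching basis for Simpler Block GMRES has worst-case condition number of order $\sqrt m$, whatever the number of right-hand sides. Selecting whole blocks is not enough to achieve this, even when the residuals are well conditioned and decrease steadily.

An online rule can guarantee the order $\sqrt m$ if and only if $p=1$. For $m\ge16$ and $\log_2\ln\ln m\le p\le m$, Theorems 3.2 and 5.7 match, and the optimal online order is $\sqrt{m\ln m}$. For fixed $p\ge2$ they leave a gap of a factor $(\ln m)^{2^{-p}}$, and they also do not match when $p$ grows faster than every power of $m$. The exact online order in these two cases remains open.
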